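# Can the Chameleon Just Repeat What It Hears? Memory, Vocabulary, and a Birthday Law in The Chameleon Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In The Chameleon, $N-1$ players who share one of $K$ secret words try to expose an uninformed player without giving the secret away. Karabag, Sobotka, and Topcu gave negative results for two families of stationary strategies and a positive result for one history-dependent strategy. We ask how much the use of history is worth when the non-chameleons vote together. Our main tool is the *parrot*, a chameleon that repeats a uniformly random earlier response. Against every stationary strategy with at most $k$ responses per secret word, the parrot is identified with probability at most $(2+\sqrt{2k})/N$. For large $k$ and sufficiently large vocabularies and word lists, it is asymptotically minimax optimal, and the stationary game has value $(1+o(1))\,x^{-1}\int_0^x e^{-s^2/2}ds$, where $x=N/\sqrt k$. More generally, with a vocabulary of $V$ responses, the value is $\Theta(\min\{N,\log K,C\}/N)$. Here $C=\sqrt V$ without memory, $C=V^m$ with a window of $m\ge1$ responses, $C=S+\sqrt{SV}$ with $S$ public states, and $C=SV\log S$ with $S\ge2$ secret-dependent states. Finally, the best $\alpha$-KL pairwise concealing strategies win with probability $(\alpha+o(1))/\log N$, which corrects an earlier $\mathcal O(1/N)$ bound.

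## 1 Introduction

Agents that talk in public often need to show that they know something without disclosing it. An outsider can try to pass such a test by working out the secret. It can also try something cheaper, which is to reuse what the insiders have already said.

Karabag, Sobotka, and Topcu [1] use the board game The Chameleon to study information control in large language models (LLMs). The players speak one word each, in turn. All of them except the chameleon know a secret word. The non-chameleons win if the vote identifies the chameleon and the chameleon then fails to guess the secret.

The analysis in [1] bounds the performance of two kinds of stationary strategies, concealing and revealing. It then gives a history-dependent strategy that wins with probability $\Omega(\log N/N)$, using a vocabulary exponential in the number of secret words. This leaves open whether the improvement comes from the history or from the vocabulary. The same work mentions informally that the chameleon could repeat a previous response, at the risk of looking suspicious. We show that an analysis of this move settles the comparison.

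Our contributions are as follows.

- We solve the stationary game asymptotically for large vocabularies and word lists. Its value is a birthday probability, and an asymptotically optimal chameleon needs no knowledge of the strategy, the word list, or the meaning of any response (Propositions 1, 2, and 4).
- We determine the value of three kinds of bounded memory, up to absolute constants, for all numbers of players, secret words, and responses (Propositions 1, 3, and 5).
- We determine the asymptotically best performance of concealing strategies. It contradicts Proposition 1 of [1] (Proposition 6).

## 2 Related Work

***The Chameleon and hidden-role games:*** The closest work is [1], from which we take the game and the notions of stationary and concealing strategies. Other studies use the game to evaluate LLMs empirically [2, 3, 4]. Theoretical studies of other hidden-role games consider team sizes and communication channels [5, 6]. We are not aware of earlier bounds for The Chameleon in terms of vocabulary or memory size.

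***Sample amplification:*** Axelrod, Garg, Sharan, and Valiant [7] show that $n$ samples from an unknown distribution on $k$ symbols can be enlarged to $n+\Theta(n/\sqrt k)$ samples that look genuine. They essentially resample and shuffle, and they note the birthday obstruction below $\sqrt k$ samples. The idea of copying and the scale $\sqrt k$ are therefore theirs. In our problem the forger cannot shuffle, sees only the samples before its assigned seat, and has to be located. A second-moment calculation gives only $\mathcal O(\sqrt{k\log N}/N)$ for this problem. We remove the logarithm and obtain the exact limiting value.

***Authentication and impersonation:*** It is classical that the entropy of a key limits protection against impersonation [8, 9]. Our $\log K$ bound adapts that argument, and one of our strategies uses hash values as tags, as in [10]. The other bounds hold however long the key is.

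***Sequences and automata:*** Our window strategies use standard constructions of de Bruijn sequences [11, 12]. The order $SV\log S$ also appears as the VC dimension of finite automata [13], and our secret-state strategy uses the same idea of storing information in transitions. With a window, the parrot performs the copying operation attributed to induction heads in Transformers [14].

## 3 The Chameleon Game

### 3.1 Rules and Notation

***Identities and the secret word:*** There are $N\ge3$ players and a public list $W$ of $K\ge2$ words. The chameleon's index $c\in[N]$ and the secret word $w^*\in W$ are independent and uniform. Each player learns its own role. Only the non-chameleons learn $w^*$.

***Responses:*** Players $1,\dots,N$ say words $r_1,\dots,r_N$, in this order, from a vocabulary $R$ of finite size $V\ge2$. Write $h_i=(r_1,\dots,r_i)$. A non-chameleon in seat $i$ draws $r_i$ from a distribution $p^{w^*}(\cdot\mid h_{i-1})$.

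***Voting and the second chance:*** The players vote simultaneously, and the player with the most votes is accused. If this is the chameleon, it is *identified* and makes one guess at $w^*$. The non-chameleons win if it is identified and guesses wrongly.

***Strategies and value:*** A non-chameleon strategy consists of the response distributions and a function $J(w^*,h_N)$ naming the player for whom all non-chameleons vote. As in [1], the chameleon knows the strategy. The *value* of a class of strategies is the supremum of the winning probabilities that its members guarantee against every chameleon. Logarithms are natural unless a base is shown.

**Remark 1.** The explicit strategies in [1] also vote together, so ties do not arise. If non-chameleons may instead use separate randomized voting rules and ties are drawn by lot, all our upper bounds hold with an extra factor of $2$ (Lemma 1). In [1], a random player breaks ties. That player could use the tally as a second round of signals, and we make no claim about split votes under that rule.

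### 3.2 Why Might Repeating Work?

A repeated word always fits the secret. It is suspicious only because it is a repeat, and non-chameleons who ignore the history also repeat each other. If they draw uniformly from $k$ words, this starts after about $\sqrt k$ turns.

One might hope to do better with rare words, whose repetition is more surprising. However, rare words typically appear later, when the parrot has more responses to choose from and is less likely to copy any one of them. Our proofs show that these two effects cancel.

## 4 Theoretical Analysis for Strategies with Limited Memory

We restrict only the responses. As in [1], the vote may depend on the entire history. All proofs are in the Appendix.

**Definition 1.** A non-chameleon strategy

- has *$S$ public states* if $p^w(\cdot\mid h)=\mathcal D^w_{\sigma(h)}$ for some distributions $\mathcal D^w_s$ and a map $\sigma$ from histories to $[S]$ that does not depend on $w$;
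- is *stationary* if it has one public state;
- has *window $m$* if $p^w(\cdot\mid h)$ depends only on $w$ and the last $m$ responses of $h$ (all of $h$ if it is shorter);
- has *$S$ secret states* if $p^w(\cdot\mid h)=\mathcal D^w_s$, where $s$ is reached from a fixed initial state by reading $h$ with a transition function $\delta^w:[S]\times R\to[S]$.

It is *$k$-sparse* if every $p^w(\cdot\mid h)$ is supported on at most $k$ words, as under top-$k$ sampling. Every strategy is $V$-sparse.

### 4.1 Converse Results

**Definition 2.** Against a strategy with public states, the *parrot* picks a uniformly random earlier turn that was played in the current state and repeats the response from that turn. If there is no such turn, it says an arbitrary word.

Against stationary strategies, the parrot simply copies a random earlier player.

**Proposition 1.** *For every $k$-sparse strategy with $S$ public states,*
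$$\Pr(\text{The parrot is identified})\le\frac{S+1+\sqrt{2S(k-1)}}{N}.$$

The bound does not depend on $K$ or on how revealing the responses are. For stationary strategies, we also obtain a bound that turns out to be asymptotically exact. Let
$$\beta(x)=\int_0^x e^{-s^2/2}\,ds.$$

**Proposition 2.** *For every $k$-sparse stationary strategy,*
$$\Pr(\text{The parrot is identified})\le(1+o(1))\,\frac{\sqrt k}{N}\,\beta\!\left(\frac N{\sqrt k}\right)$$
*as $k\to\infty$, uniformly in $N$, $K$, $V$, and the strategy.*

When the state depends on the secret, the chameleon cannot tell which turns to copy. A chameleon that uses Bayesian prediction gives the following bounds.

**Proposition 3.** *Against every strategy, some chameleon is identified with probability at most $(2+2\log K)/N$. Against every strategy with $S$ secret states, some chameleon is identified with probability at most $(8V+8SV\log(2S))/N$.*

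### 4.2 Achievability Results

Our strategies use part of the secret word as a key. They never use the remaining part, which defeats the second chance.

In the stationary strategy, the key selects $k$ valid words. Each non-chameleon says a uniformly random valid word. The vote goes to the first player who repeats a word or says an invalid one.

**Proposition 4.** *Suppose $k\to\infty$, $V/k\to\infty$, and $(\log K)/\sqrt k\to\infty$. Uniformly in $N$, the value of $k$-sparse stationary strategies is*
$$(1+o(1))\,\frac{\sqrt k}{N}\,\beta\!\left(\frac N{\sqrt k}\right).$$

Asymptotically, this is the probability that the players before a random seat have distinct birthdays in a year of $k$ days. It tends to about $0.86$ for $N\sim\sqrt k$ and about $0.60$ for $N\sim2\sqrt k$. For $N\gg\sqrt k$, it is $(1+o(1))\sqrt{\pi k/2}\,/N$. By Proposition 2, the parrot holds every strategy in the class to this value.

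Memory lets the non-chameleons avoid repetition. With a window, they can recite a secret sequence in which no context occurs twice. With secret states, one player can pose a random challenge that the next players answer.

**Proposition 5.** *For all $N\ge3$, $K\ge2$, and $V\ge2$, the value of each class in Table 1 is*
$$\Theta\!\left(\frac{\min\{N,\ \log K,\ C\}}{N}\right),$$
*with absolute implied constants. Moreover, if $m\ge2$, $N\ge V^m$, and $K\ge V^{V^m}$, the value of window $m$ is $(1+o(1))V^m/N$ as $V\to\infty$, and the parrot enforces this value.*

**Table 1: The parameter $C$ for each class of strategies.**

| Class | $C$ |
|---|---|
| Stationary | $\sqrt V$ |
| $S\ge1$ public states | $S+\sqrt{SV}$ |
| Window $m\ge1$ | $V^m$ |
| $S\ge2$ secret states | $SV\log S$ |
| Unrestricted | $\infty$ |

### 4.3 A Tight Result for Concealing Strategies

Following [1], a stationary strategy is *$\alpha$-KL pairwise concealing* if $KL(\mathcal D^w\|\mathcal D^{w'})\le\alpha$ for all $w,w'\in W$. Proposition 1 of [1] implies that such a strategy cannot guarantee more than $(1+\sqrt\alpha)/N$, for any word list and vocabulary. This is false.

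**Proposition 6.** *Fix $\alpha>0$. The supremum over $K$ and $V$ of the value of $\alpha$-KL pairwise concealing strategies is $(\alpha+o(1))/\log N$ as $N\to\infty$.*

The proof in [1] drops a factor of $N$ when it sums an error term over pairs of players. With that factor restored, its bound becomes $\frac1N+\frac{N-1}{N}\sqrt{(K-1)\alpha/K}$, which is consistent with Proposition 6. The conclusion $\mathcal O(1/N)$ does hold for each fixed vocabulary by our Proposition 1, and there it needs no concealment assumption.

## 5 Discussion

***History versus vocabulary:*** The history-dependent strategy of [1] uses $K=l(N+1)$ words. For fixed $l\ge2$, Proposition 5 shows that its order $\log N/N$ is optimal among strategies that vote together. A stationary strategy can reach the same order exactly when $V=\Omega(\log^2N)$. With a window of one response, the requirement falls to $V=\Omega(\log N)$.

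***Public versus secret memory:*** One public bit of memory changes $C$ by only a constant factor. One secret-dependent bit raises it from order $\sqrt V$ to order $V$.

***Evaluating LLM agents:*** In a large game, a low identification rate need not show that the chameleon understood anything. The parrot is therefore a useful baseline. We run no experiments, and our bounds are not informative for the four-player games that form the main experiments of [1].

## 6 Conclusions

We determined how memory and vocabulary limit non-chameleons who vote together. Without memory, and with large vocabularies and word lists, the game reduces asymptotically to the birthday problem, and repeating a random earlier response is optimal. With public memory, copying within the current state remains optimal up to a constant unless the size of the word list is the limiting factor. Exact constants for window one and for secret states remain open.

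## Appendix: Proofs for the Technical Results

### A.1 Proofs for the Converse Results

Let $P_0$ be the law of $(w^*,h_N)$ when all $N$ players respond as non-chameleons, and let $\mathbb E_0$ be its expectation. Let $P_i$ be the law when player $i$ instead uses the chameleon's distribution $q(\cdot\mid h_{i-1})$. Define
$$\mathcal E=\sum_{w,h_N}\max_{1\le i\le N}P_i(w,h_N),\qquad \Delta_t(q,p)=\sum_{r\in R}\big(q(r)-tp(r)\big)_+.$$

**Lemma 1.** *The chameleon is identified with probability at most $\mathcal E/N$. If each non-chameleon instead draws its own vote given its seat, $w^*$, and $h_N$, and ties are drawn by lot, then a chameleon that votes for another player is identified with probability at most $2\mathcal E/N$. For every $t\ge0$,*
$$\mathcal E\le t+\sum_{i=1}^N\mathbb E_0\,\Delta_t\big(q(\cdot\mid h_{i-1}),\,p^{w^*}(\cdot\mid h_{i-1})\big).\tag{1}$$

*Proof.* With a common vote, the identification probability is $\frac1N\sum_{w,h}P_{J(w,h)}(w,h)\le\mathcal E/N$.

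For separate votes, fix $(w,h)$ and draw all $N$ votes by the non-chameleon rules. Let $e_i$ be the probability that $i$ is accused after its own vote is deleted. Adding a vote for another player cannot increase this probability. It therefore suffices to show that $\sum_ie_i\le2$ for every ballot. Let $A$ be the set of leaders before the deletion.

- If $|A|\ge2$, deleting one vote removes at most one leader and creates none. Hence $\sum_ie_i\le|A|/(|A|-1)\le2$.
- If $A=\{j\}$, let $U$ be the set of players one vote behind. A player $i\ne j$ can be accused only if $i\in U$ and $i$ voted for $j$. In that case $e_i=1/(|U|+1)$, so again $\sum_ie_i\le2$.

For (1), we use the truncation bound $\max_iP_i\le tP_0+\sum_i(P_i-tP_0)_+$, as in [15]. The product formulas for $P_i$ and $P_0$ differ only in the factor for turn $i$. Summing $(P_i-tP_0)_+$ over the later responses, and then over the remaining variables, gives the $i$th term of (1). ∎

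**Proof of Proposition 1.** We use two facts about a random walk $Z_n$ with $Z_0=0$ and i.i.d. steps of mean $-\mu<0$ and finite variance $v$. They are the Kac–Spitzer identity [16] and Kingman's inequality [17]:
$$\sum_{n\ge1}\frac{\mathbb E(Z_n)_+}{n}=\mathbb E\sup_{n\ge0}Z_n\le\frac{v}{2\mu}.\tag{2}$$

Fix $w^*=w$ and $t>1$. For each state $s$, draw an infinite i.i.d. sequence from $\mathcal D^w_s$. Generate the play under $P_0$ by using the $n$th term of this sequence on the $n$th visit to $s$.

First visits contribute at most $S$ to the sum in (1), because $\Delta_t\le1$. Let $B_{s,r,n}$ count the occurrences of $r$ among the first $n$ terms for $s$. On visit $n+1$ to $s$, the parrot says $r$ with probability $B_{s,r,n}/n$. On every sample path, the remaining visits therefore contribute at most
$$\sum_s\ \sum_{r:\,\mathcal D^w_s(r)>0}\ \sum_{n\ge1}\frac{\big(B_{s,r,n}-nt\,\mathcal D^w_s(r)\big)_+}{n}.$$

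With $p=\mathcal D^w_s(r)$, the walk $B_{s,r,n}-ntp$ has $\mu=(t-1)p$ and $v=p(1-p)$. By (2), the innermost sum has expectation at most $(1-p)/(2(t-1))$. The numbers $1-p$ sum to at most $k-1$ over a support. Thus
$$\mathcal E\le S+t+\frac{S(k-1)}{2(t-1)}.$$
Taking the infimum over $t>1$ and applying Lemma 1 completes the proof. ∎

**Proof of Proposition 2.** Fix the secret word, and write $p_r=\mathcal D^w(r)$ for the at most $k$ words in the support. For $i\ge2$ we have $P_i=L_iP_0$, where
$$L_i=\frac{\#\{j<i:r_j=r_i\}}{(i-1)\,p_{r_i}},\qquad \mathbb E_0L_i=1.$$
The first seat contributes at most $1$ to $\mathcal E$. It therefore suffices to prove, uniformly in $N$ and $(p_r)$, that
$$1+\mathbb E_0\max_{2\le i\le N}L_i\le(1+o(1))\sqrt k\,\beta(N/\sqrt k).$$
By passing to subsequences, we may assume that $N/\sqrt k\to x\in[0,\infty]$. If $x=0$, the claim holds because the left side is at most $N$. Assume $x>0$ and fix $\varepsilon>0$.

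*Step 1: Poisson embedding.* Let response $i$ arrive at the $i$th point $\tau_i$ of an independent unit-rate Poisson process. Multiply the arrival times of word $r$ by $p_r$, and call the results $\Gamma_{r,1}<\Gamma_{r,2}<\cdots$. These are independent unit-rate Poisson processes. If response $i$ is the $j$th occurrence of $r$, then
$$L_i=\frac{\tau_i}{i-1}\cdot\frac{j-1}{\Gamma_{r,j}}.$$

Let $T_r=\sup_j(j-1)/\Gamma_{r,j}$. Let $T'_r$ be the same supremum restricted to $\Gamma_{r,j}\le(1+\varepsilon)Np_r$, with value $0$ if there is no such $j$. Put $T=\max_rT_r$ and $T'=\max_rT'_r$. Since $\Pr(\Gamma_{r,j}<a)\le a^j/j!$, we have for $t\ge2e$
$$\Pr(T_r>t)\le\frac1{2t^2}+\sum_{j\ge3}\Big(\frac et\Big)^j=\frac{1+\mathcal O(1/t)}{2t^2}.\tag{3}$$
A union bound then gives $\|T\|_{3/2}=\mathcal O(\sqrt k)$.

Let $i_0=\lceil k^{1/4}\rceil$ and $\rho=\sup_{i>i_0}\tau_i/(i-1)$. Then
$$\max_{2\le i\le N}L_i\le\sum_{i=2}^{i_0}L_i+(1+\varepsilon)T'+T\rho\,\mathbf 1\{\rho>1+\varepsilon\}.$$
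The strong law gives $\rho\to1$. Also $\rho\le2\sup_i\tau_i/i$, which lies in $L^3$ by Doob's inequality for the reverse martingale $\tau_i/i$. Hence $\|\rho\mathbf 1\{\rho>1+\varepsilon\}\|_3\to0$, and Hölder's inequality gives
$$\mathbb E_0\max_{2\le i\le N}L_i\le(1+\varepsilon)\,\mathbb ET'+o(\sqrt k).\tag{4}$$

*Step 2: two constraints on the tails.* Multiplying the density of $\Gamma_{r,j}$ at $u$ by $(j-1)/u$ gives the density of $\Gamma_{r,j-1}$. Bounding the supremum by a sum, we get
$$\mathbb ET'_r\le\sum_{j\ge2}\Pr\big(\Gamma_{r,j-1}\le(1+\varepsilon)Np_r\big)=(1+\varepsilon)Np_r.\tag{5}$$
Define $\lambda(y)=(1+2\varepsilon)^{-1}\sum_r\Pr(T'_r>y\sqrt k)$ for $y\ge\varepsilon$, and $\lambda(y)=0$ for $0<y<\varepsilon$. For large $k$, (3) and (5) imply
$$\lambda(y)\le\frac1{2y^2},\qquad\int_0^\infty\lambda(y)\,dy\le x.\tag{6}$$

The $T'_r$ are independent, and each $\Pr(T'_r>y\sqrt k)$ is $\mathcal O(1/(\varepsilon^2k))$ for $y\ge\varepsilon$. For such $y$ and large $k$, it follows that
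$$\Pr(T'>y\sqrt k)\le1-e^{-(1+3\varepsilon)\lambda(y)}\le(1+3\varepsilon)\big(1-e^{-\lambda(y)}\big).$$
Therefore
$$\frac{\mathbb ET'}{\sqrt k}\le\varepsilon+(1+3\varepsilon)\int_0^\infty\big(1-e^{-\lambda(y)}\big)\,dy.\tag{7}$$

*Step 3: optimizing under the constraints.* We claim that $\lambda_*(y)=\frac12\min\{x^2,y^{-2}\}$ maximizes the integral in (7) subject to (6). For $x=\infty$, this is immediate. For finite $x$,
$$e^{-\lambda_*}-e^{-\lambda}\le e^{-\lambda_*}(\lambda-\lambda_*)\le e^{-x^2/2}(\lambda-\lambda_*).$$
The first inequality is convexity. The second holds because $\lambda\le\lambda_*$ wherever $\lambda_*<x^2/2$. Since $\int\lambda_*=x$, integration proves the claim.

Substituting $s=1/y$ and integrating by parts,
$$\int_0^\infty\big(1-e^{-\lambda_*}\big)\,dy=\frac{1-e^{-x^2/2}}{x}+\int_0^x\frac{1-e^{-s^2/2}}{s^2}\,ds=\beta(x).$$
Combining this with (4) and (7), and letting $\varepsilon\to0$, proves the result. ∎

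**Proof of Proposition 3.** The function $\psi(u)=u-1-\log u$ satisfies $\psi(u)\ge(u-2)_+/2$. Hence, for distributions $p$ and $\bar p$,
$$KL(p\|\bar p)=\sum_{r:\,p(r)>0}p(r)\,\psi\!\Big(\frac{\bar p(r)}{p(r)}\Big)+\sum_{r:\,p(r)=0}\bar p(r)\ge\tfrac12\Delta_2(\bar p,p).$$
Let $Z$ be a function of $w^*$ with at most $M$ values. Under $P_0$, let $\bar p_i$ be the law of $r_i$ given $h_{i-1}$, and let $p_i^Z$ be its law given $(Z,h_{i-1})$. The chain rule for mutual information gives
$$\sum_i\mathbb E_0\,\Delta_2(\bar p_i,p_i^Z)\le2I(Z;h_N)\le2\log M.\tag{8}$$
The first claim follows from Lemma 1 with $Z=w^*$, $q=\bar p_i$, and $t=2$.

For the second claim, call $r$ *rare* in state $s$ if $\mathcal D^{w^*}_s(r)<1/(8V)$. Let $Z$ record $\delta^{w^*}$ and the rare words of every state. We may then take $M=(2S)^{SV}$.

Let $q$ be $\bar p_i$ conditioned on $F=\{r:\bar p_i(r)\ge1/(2V)\}$. Since $\bar p_i(F)\ge1/2$, we have $q\le2\bar p_i$. Only words of $F$ that are rare in the current state contribute to $\Delta_{8V}(q,p^{w^*})$. The pair $(Z,h_{i-1})$ determines which words these are, so each of them satisfies $p_i^Z(r)<1/(8V)\le\bar p_i(r)/4$. For such a word,
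$$q(r)\le2\bar p_i(r)\le4\big(\bar p_i(r)-2p_i^Z(r)\big).$$
Thus $\Delta_{8V}(q,p^{w^*})\le4\Delta_2(\bar p_i,p_i^Z)$. Lemma 1 with $t=8V$ and (8) give the claim. ∎

### A.2 Proofs for the Achievability Results

A *scheme* is a strategy that uses a uniformly random key in place of the secret word. It has *gain* at least $g$ if it identifies every chameleon with probability at least $g/N$.

Each scheme below has a test for player $i$ that depends only on the key and $h_i$. The vote goes to the first player who fails, or to player 1 if nobody fails. We count only plays in which the chameleon is the first to fail, so later responses do not matter. Any unspecified responses or transitions are arbitrary.

**Lemma 2.** *A scheme with $M$ keys and gain at least $g$ gives a strategy in the same class that wins with probability at least $\frac{l-1}{l+1}\cdot\frac gN$, provided $l=\lfloor K/M\rfloor\ge2$.*

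*Proof.* Assign $l$ words to each key, and map the leftover words to keys arbitrarily. With probability $lM/K\ge l/(l+1)$, the secret is not a leftover word. Conditioned on this event, the key is uniform. Given the key and the entire play, the secret is then uniform on $l$ words, so the final guess fails with probability at least $1-1/l$. ∎

**Lemma 3.** *Let $Q$ be prime, $kQ\le V$, and $n\le N$. Put $s_i=i\bmod S$, and let $x_1,x_2,\dots$ be independent and uniform on $[k]$. Let $b_i$ be the probability that the pairs $(s_j,x_j)$, $j<i$, are distinct. There is a $k$-sparse scheme with $S$ public states, at most $kQ^{n+1}$ keys, and gain at least $(1-1/Q)^2\sum_{i\le n}b_i$.*

*Proof.* Let $d=n+\lceil\log_Qk\rceil$. The key is $z\in\mathbb F_Q^d$, and each pair $(s,x)$ has a public vector $a_{s,x}\in\mathbb F_Q^d$. Identify a subset of $R$ with $[k]\times\mathbb F_Q$. Player $i$ draws a label $x_i$ and says $(x_i,\langle a_{s_i,x_i},z\rangle)$. A player fails if its response is not a correctly tagged label, or if its state and label repeat an earlier pair.

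Let $A_i$ be the following event: the pairs $(s_j,x_j)$, $j<i$, are distinct, and no unused pair $(s_i,x)$ has its vector in the span of their vectors. Choose the public vectors independently and uniformly. Given distinctness, the second condition fails with probability at most $kQ^{i-1-d}\le1/Q$. We can therefore fix the vectors so that $\sum_{i\le n}\Pr(A_i)\ge(1-1/Q)\sum_{i\le n}b_i$.

Suppose $c=i$ and $A_i$ occurs. No earlier player has failed. Given the history, the correct tag of each unused pair $(s_i,x)$ is uniform on $\mathbb F_Q$. Whatever the chameleon says, it fails with probability at least $1-1/Q$. ∎

**Proof of Proposition 4.** Proposition 2 gives the upper bound. For the lower bound, fix a prime $Q$ and $y>0$. Apply Lemma 3 with $S=1$ and $n=\min\{N,\lceil y\sqrt k\rceil\}$. Eventually $kQ\le V$, and the number of keys is $e^{\mathcal O(\sqrt k)}=o(K)$.

Uniformly for $i\le n$,
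$$b_i=\prod_{j=0}^{i-2}(1-j/k)=e^{-i^2/(2k)+o(1)}.$$
Hence $\sum_{i\le n}b_i=(1+o(1))\sqrt k\,\beta(n/\sqrt k)$. Also $\beta(n/\sqrt k)\ge\beta(N/\sqrt k)\,\beta(y)/\beta(\infty)$. By Lemma 2, the value is at least $(1-1/Q)^2\beta(y)/\beta(\infty)-o(1)$ times the claimed expression. Let $Q,y\to\infty$. ∎

**Proof of Proposition 5.** The upper bounds follow from Propositions 1 and 3. For a window, we use its contents as the public state, so $S=1+V+\dots+V^m\le2V^m$. If $m\ge2$ and $V\to\infty$, Proposition 1 then gives $(1+o(1))V^m/N$.

For the lower bounds, put $G=\min\{N,\log_2K,C\}$. Saying a fixed word and accusing player 1 wins with probability at least $1/(2N)$, so we may assume $G\ge200$. By Lemma 2, it suffices to give a scheme with at most $K/2$ keys and gain $\Omega(G)$.

*Public states.* Apply Lemma 3 with $Q=2$ and $n=\lfloor G/5\rfloor$.

- If $n\le S$, take $k=1$. Then $b_i=1$ for $i\le n$.
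- If $n>S$, take $k=\lceil n^2/S\rceil$. Since $5n\le S+\sqrt{SV}<n+\sqrt{SV}$, we have $k\le2n^2/S<V/8$. At most $n^2/(2S)$ pairs among the first $n$ seats share a state, so $b_i\ge1/2$ for $i\le n$.

In both cases the gain is at least $n/8$, and there are at most $n^22^{n+1}\le K/2$ keys. The choices $S=1$ and $S=N$ cover the stationary and unrestricted classes.

*Windows.* Call a sequence of responses a *script* if its blocks of $m$ consecutive responses are distinct. The key selects a script, and the non-chameleons recite it. The contexts along a script are distinct, so this is a strategy with window $m$. A player fails if it departs from the script.

Suppose first that $V=2$. Let $n=2^{m'}$ be the largest power of two not exceeding $G$, so that $m'\le m$. By de Bruijn's theorem [11], exactly $2^{n/2}$ binary strings of length $n$ have all their cyclic blocks of length $m'$ distinct. Use these scripts as the keys. Let $\eta_i$ be the probability that a chameleon in seat $i$ fails, and let $H_2$ be the binary entropy in bits. The chain rule, Fano's inequality, and concavity give
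$$\frac n2\le\sum_{i\le n}H_2(\eta_i)\le nH_2\Big(\frac1n\sum_{i\le n}\eta_i\Big).$$
Since $H_2(1/10)<1/2$, the gain is at least $n/10$.

Now let $V\ge3$ and $R=\{0,\dots,V-1\}$. Consider the directed graph on $R^{m-1}$ in which the edge labeled $r$ appends $r$ and deletes the first symbol. The labels of a walk with no repeated edge form a script. Start at $0^{m-1}$, always take an unused edge, and take a vertex's edge labeled $0$ only when its other outgoing edges are used.

Every such walk covers all $V^m$ edges, by the standard last-exit argument [12]. In-degrees equal out-degrees, so the walk can stop only at $0^{m-1}$, after using all edges into and out of that vertex. If all edges into $u$ are used and the $0$-edge of $v$ leads to $u$, then all edges out of $v$ are used. As the walk is closed, so are all edges into $v$. Every vertex reaches $0^{m-1}$ along $0$-edges, so induction gives the claim.

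Let $n=\lfloor G\rfloor-1$, and let the key be $z\in\{0,1\}^n$. At step $i$, if at least two nonzero labels are available, $z_i$ chooses between the smallest two. Otherwise the step is forced. A vertex has at most $V$ departures, and its first $V-2$ offer a choice. Hence at least $n(V-2)/V\ge n/3$ of the first $n$ steps offer a choice. A chameleon at such a step fails with probability at least $1/2$, so the gain is at least $n/6$.

For the sharp statement, let the key instead give an independent uniform ordering of the nonzero labels at each vertex, and use the entire walk. A chameleon facing $j\ge1$ available nonzero labels fails with probability at least $1-1/j$. The gain is therefore at least
$$V^{m-1}\sum_{j=1}^{V-1}(1-1/j)=(1-o(1))V^m.$$
There are $((V-1)!)^{V^{m-1}}=o(K)$ keys, so Lemma 2 loses only a factor $1-o(1)$.

*Secret states, $2\le S\le7$.* Here $C<14V$, so $k=\lfloor G/28\rfloor\le V/2$. The key is $z\in\{0,1\}^k$, and the state is one bit. In state $s$, a non-chameleon says $(x,s)$ with $x$ uniform on $[k]$, and the next state is $z_x$. A player fails unless its response is a label followed by the current state.

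For $2\le i\le k$, the label of player $i-1$ is new with probability at least $1-(i-2)/k$. In that case the current state is uniform given the history. The gain is at least $\frac12\sum_{i=2}^k(1-(i-2)/k)\ge k/4$.

*Secret states, $S\ge8$.* Consider $n=2^\ell k\ell$ for $1\le\ell\le\lfloor\log_2S\rfloor-2$ and $2\le k\le V$. Its smallest value is $4$, and its largest is at least $SV\log_2(S)/32\ge G/32$. Increasing $\ell$ or $k$ by one multiplies it by at most $4$. We can therefore choose $\ell$ and $k$ with $G/32\le n\le G/8$.

The key is a table assigning $\ell$ bits to each of the $A=2^\ell k$ addresses in $\{0,1\}^\ell\times[k]$. There are $2^n\le K/2$ keys. The players act in blocks of $2\ell+1$. The first $\ell+1$ players of a block say a uniformly random address, one coordinate each. The other $\ell$ players spell its entry, and such a player fails unless it says the correct bit. The state is either the partial address or the part of the entry still to be spelled. This requires $(2^{\ell+1}-1)+(2^{\ell+1}-2)\le S$ states.

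The first $A$ blocks occupy at most $3n\le N$ seats. Block $j$ has a new address with probability at least $1-(j-1)/A$, so at least $A/2$ of these blocks do in expectation. In such a block, each spelled bit is uniform given the history before it. The gain is at least $A\ell/4=n/4$. ∎

### A.3 Proof for Concealing Strategies

**Proof of Proposition 6.** For $t>1$ we have $u\log u-u+1\ge(u-t)_+\log t$. Hence $\Delta_t(q,p)\le KL(q\|p)/\log t$. Let the chameleon draw its response from $\mathcal D^{w}$ for one fixed word $w$. By Lemma 1, it is identified with probability at most $t/N+\alpha/\log t$. Taking $t=N/\log^2N$ gives the upper bound.

For the lower bound, put
$$b=\frac1{N\log N},\qquad Q=1+\Big\lceil\frac{\log(1/b)}\alpha\Big\rceil,\qquad a=\frac{1-b}{Q-1}.$$
Let $R=[N^3]\times[Q]$, and let the key be $z\in[Q]^{N^3}$. A non-chameleon draws a uniform label $x$ and says $(x,y)$. The tag $y$ equals $z_x$ with probability $b$ and takes each other value with probability $a$. For large $N$ we have $a>b$, and any two keys satisfy
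$$KL(\mathcal D^z\|\mathcal D^{z'})\le(a-b)\log\frac ab\le\frac{\log(1/b)}{Q-1}\le\alpha.$$

A player fails if it repeats a label or says a pair $(x,z_x)$. The probability that a player before the chameleon fails is at most $Nb+N^2/N^3=o(1)$. Given the history and the key entries at used labels, the entries at unused labels are uniform. The chameleon therefore fails with conditional probability at least $1/Q$, whatever it says.

Lemma 2 with $K=NQ^{N^3}$ now gives an $\alpha$-KL pairwise concealing strategy that wins with probability at least $(1-o(1))/Q=(\alpha+o(1))/\log N$. ∎
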